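\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sampling inequalities and quadrature from entropy numbers in Banach spaces of continuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximation by nodal values in a Banach space $E$ that is compactly embedded in $C(\Omega)$. Suppose that its entropy numbers in $L_1$ are $O(n^{-t})$, where $t>1$, or $t>1/p$ if $E$ has type $p$. We prove that $E$ satisfies an $L_1$ sampling inequality on $n$ points with remainder $O(n^{-t})$. Hence, at these rates, nodal values are as powerful as arbitrary linear measurements for nonlinear recovery in $L_1$, with no logarithmic loss.

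If the same decay holds in $L_q$, every $L_q$-continuous functional has a stable $n$-point quadrature rule with error $O(n^{-t})$. Such a rule can be extracted from a large Monte Carlo rule by one randomized convex program. For $q<\infty$, suitable points that do not depend on the functional lose at most a factor $n^{1-1/q}$. Neither this factor nor the threshold $1/p$ can be improved in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega$ be a compact metric space and let $E$ be a real Banach space of functions that is compactly embedded in $C(\Omega)$. An example is the reproducing kernel Hilbert space (RKHS) of a continuous kernel. Given $L\in E'$, we look for points $x_i\in\Omega$ and weights $w_i\in\R$ such that the rule $Q:=\sum_{i=1}^n w_i\delta_{x_i}$ has a small worst-case error
\[
\|L-Q\|_{E'}=\sup_{\|f\|_E\le1}\Big|L(f)-\sum_{i=1}^n w_if(x_i)\Big|.
\]

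Santin, Karvonen and Haasdonk \cite{SKH} studied this problem in an RKHS, for functionals such that
\begin{equation}\label{eq:Lq}
|L(f)|\le c_L\|f\|_{L_q(\lambda)}\quad\text{for all }f\in E.
\end{equation}
For us $\lambda$ is any finite Borel measure, $1\le q\le\infty$, and $L_\infty$ stands for $C(\Omega)$. They considered two kinds of points. \emph{Universal} points do not depend on $L$. In the Sobolev space $W_2^\tau$ in $d$ variables they give the rate $n^{-\tau/d+(1/2-1/q)_+}$, by the sampling inequality of \cite{WR}. \emph{Adapted} points are chosen for the given $L$, and a greedy choice gives the rate $n^{-1/2}$ for every continuous kernel. They asked whether adapted points can achieve a better rate than universal ones.

We bound the errors for both kinds of points without any Hilbert structure or notion of smoothness. Our assumption is that the entropy numbers of the unit ball of $E$ satisfy
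\begin{equation}\label{eq:rate}
\eps_n(E,L_q(\lambda))=O(n^{-t}),\qquad t>1/p,
\end{equation}
where $E$ has type $p\in[1,2]$. Thus $t>1$ suffices in every Banach space, and $t>1/2$ in an RKHS.

The main result is a sampling inequality (Theorem \ref{th:sampling}). If \eqref{eq:rate} holds with $q=1$, then for every $n$ there are points $x_i$ and weights $w_i\ge0$, with sum bounded independently of $n$, such that
\begin{equation}\label{eq:intro}
\|f\|_{L_1(\lambda)}\le Cn^{-t}\|f\|_E+\sum_{i=1}^nw_i|f(x_i)|\quad\text{for all }f\in E.
\end{equation}
Conversely, \eqref{eq:intro} implies \eqref{eq:rate}. So for $t>1/p$ the unit ball can be recovered in $L_1$ with error $O(n^{-t})$ from $n$ nodal values if and only if it can from $n$ linear measurements, and if and only if it can from $n$ bits (Corollary \ref{cor:equivalence}). The recovery maps may be nonlinear, and the proof does not give an efficient way to find the points.

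For general $q$, again under \eqref{eq:rate}, we obtain two further results. With adapted points, every $L$ as in \eqref{eq:Lq} has a stable rule with error $O(n^{-t})$, and the weights are nonnegative if $L$ has a nonnegative density (Corollary \ref{cor:adapted}). The rule comes from a single convex program with a random linear penalty. With universal points and $q<\infty$, the error is $O(n^{-t+1-1/q})$ (Theorem \ref{th:Lq}), and this exponent is attained by a Besov space. Novak and Wo\'zniakowski \cite{NW} asked how much of the rate of linear measurements can be lost when only nodal values are allowed. For $1\le q\le2$, rates $t>1$, and spaces compactly embedded in $C(\Omega)$, our results show that the largest possible loss in the exponent is exactly $1-1/q$.

The closest earlier results use stronger norms or larger widths. In an RKHS, Karvonen and Santin \cite{KS}, building on \cite{LS}, showed that $f$-greedy quadrature converges at the rate of the entropy numbers in the uniform norm. Neumayer, Sch\"afer and T.~Ullrich \cite{NSU} obtained positive rules at the rate of the singular values in $L_2$. In this setting our contribution is the weaker norm and the construction.

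Outside Hilbert spaces, there are general bounds in terms of Kolmogorov widths in the uniform norm \cite{Novak} or in $L_2$ \cite{KU,DKU}. These can exceed the entropy numbers by a power of $n$ (Example \ref{ex:wiener}). Sparsity in a bounded orthonormal system gives bounds with additional logarithms \cite{JUV}. Entropy numbers in the uniform norm were used in \cite{Tem} for quadrature at rates up to $n^{-1/2}$, and in \cite{Ull25} for uniform recovery. Vector balancing gives quadrature bounds that hold uniformly over all measures \cite{DNTT,RR}. For finite-dimensional spaces, two-sided discretizations of the $L_1$ norm are given in \cite{Tal,RR26}. We are not aware of an earlier bound for quadrature or sampling errors at the rate of the entropy numbers, or of the Gelfand widths, in $L_1$.

The difficulty is that a covering in $L_1$ says nothing directly about point values. We pass from coverings to point values through a polynomial whose coefficients are the volumes of the coordinate projections of the unit ball.

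Section \ref{sec:setting} fixes the setting and reduces it to finite dimensions. Section \ref{sec:volume} bounds the volume polynomial by the entropy numbers. Section \ref{sec:algorithm} treats adapted points and Section \ref{sec:universal} universal points. Section \ref{sec:examples} gives examples and discusses sharpness.

\section{Function spaces and approximation of linear functionals}\label{sec:setting}

Let $B_E$ be the unit ball of $E$. We fix $p\in[1,2]$ and $T\ge1$ such that
\begin{equation}\label{eq:type}
\Ex\Big\|\sum_{j=1}^r\sigma_jf_j\Big\|_E\le Tr^{1/p}\quad\text{for all }r\in\N,\ f_1,\dots,f_r\in B_E,
\end{equation}
where the $\sigma_j$ are independent uniform signs. This holds whenever $E$ has type $p$. In particular it holds with $p=T=1$ in every space, and with $p=2$, $T=1$ in a Hilbert space. We also fix $t>1/p$. In Sections \ref{sec:setting}--\ref{sec:universal}, $C$ and $c$ denote positive constants that depend only on $t,p,T$ and may change between occurrences.

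The entropy number $\eps_k(E,L_q(\lambda))$ is the infimum of the radii for which $2^{k-1}$ balls of $L_q(\lambda)$ cover $B_E$. We use a version of \eqref{eq:rate} that involves only a tail of this sequence.

\begin{definition}[Entropy bound]\label{def:bound}
Let $n\in\N$ and $A>0$. We say that $E$ has the \emph{entropy bound $(n,A)$ in $L_q(\lambda)$} if
\[
\eps_k(E,L_q(\lambda))\le A\,(n/k)^t\quad\text{for all }k\ge n.
\]
\end{definition}

Under \eqref{eq:rate} this holds for every $n$ with $A=O(n^{-t})$. If $\eps_k=O(k^{-s}(\log k)^b)$ with $s>t$, it holds with $A=O(n^{-s}(\log n)^b)$.

The sampling numbers are
\[
g_n(E,L_q(\lambda)):=\inf_{\#X\le n}\ \sup\{\|f\|_{L_q(\lambda)}:f\in B_E,\ f|_X=0\}.
\]
By the Hahn--Banach theorem, the supremum is the largest error of the weight-optimal rule on $X$ among all $L$ satisfying \eqref{eq:Lq} with $c_L=1$. So $g_n$ measures the quality of the best universal points. The Gelfand widths $c_n\le g_n$ are defined in the same way, with $n$ arbitrary elements of $E'$ in place of point evaluations. Up to a factor $2$, $g_n$ and $c_n$ are the minimal worst-case errors of recovery from the respective data by arbitrary maps. Carl's inequality \cite{Carl} states that for every $s>0$
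\begin{equation}\label{eq:carl}
\sup_{k\ge1}k^s\eps_k\le C_s\sup_{k\ge1}k^sc_{k-1},
\end{equation}
and the same holds with Kolmogorov widths in place of Gelfand widths.

Most of our work takes place in $\R^D$ for a finite set $D$. A \emph{body} is a nonempty, compact, convex, symmetric subset of $\R^D$, possibly with empty interior. For $\nu\in[0,\infty)^D$ we write
\[
|\nu|:=\sum_{x\in D}\nu_x,\qquad\|f\|_\nu:=\sum_{x\in D}\nu_x|f_x|,\qquad\nu^S:=\prod_{x\in S}\nu_x.
\]
Products of vectors and inequalities between vectors are understood componentwise.

\begin{prop}[Discretization]\label{prop:discrete}
Let $\mu\ne0$ be a finite Borel measure and let $\eta>0$. Up to a null set, $\Omega$ has a finite partition into cells $\Omega_x$, $x\in D$, of masses $\mu_x>0$, on which every $f\in B_E$ oscillates by at most $\eta$. Let $F\subset\R^D$ be the closure of the set of vectors of cell averages of the functions in $B_E$. Then $F$ is a body, its entropy numbers in $\|\cdot\|_\mu$ are at most $\eps_k(E,L_1(\mu))$, and
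\begin{equation}\label{eq:T}
\Prob\Big(\sum_{j=1}^r\sigma_jf_j\in4Tr^{1/p}F\Big)\ge\frac34\quad\text{for all }r\in\N,\ f_1,\dots,f_r\in F.
\end{equation}
\end{prop}
\begin{proof}
The partition exists because $B_E$ is equicontinuous. Averaging is linear and contracts the $L_1$ norm, which gives the entropy estimate. For $B_E$, property \eqref{eq:T} follows from \eqref{eq:type} and Markov's inequality. It passes to linear images, and also to closures since there are finitely many sign patterns.
\end{proof}

\section{Volumes of coordinate projections}\label{sec:volume}

For a body $G\subset\R^D$ and $S\subset D$, let $G_S\subset\R^S$ be the coordinate projection and $|G_S|$ its Lebesgue measure in $\R^S$, with $|G_\emptyset|:=1$. Define
\[
Z(\nu,G):=\sum_{S\subset D}\nu^S|G_S|,\qquad\psi(\nu,G):=\log Z(\nu,G).
\]
The polynomial $Z$ is a coordinate analogue of the Wills functional of convex geometry. It is increasing in both arguments, and $Z(\nu,sG)=Z(s\nu,G)$ for $s>0$. Keeping only the terms with $\#S\le1$ gives
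\begin{equation}\label{eq:envelope}
Z(\nu,G)\ge1+2\sum_{x\in D}\nu_x\max_{f\in G}|f_x|.
\end{equation}

\begin{prop}[Basic properties]\label{prop:basic}
Let $G\subset\R^D$ be a body and $\nu\in[0,\infty)^D$.
\begin{enumerate}[a)]
\item If $S$ is drawn with probability $\nu^S|G_S|/Z(\nu,G)$, then $\Ex\,\#S\le\psi(\nu,G)/\log2$.
\item If $k$ translates of a body $B$ cover $G$, then $\psi(\nu,G)\le\log k+\psi(\nu,G\cap B)$.
\item Let $x_1,\dots,x_M$ be drawn independently from a positive probability vector $\rho$ on $D$. Put $\hat\nu_i:=\nu_{x_i}/(M\rho_{x_i})$ and $\hat G:=\{(f_{x_i})_{i=1}^M:f\in G\}$. Then $\Ex Z(\hat\nu,\hat G)\le Z(\nu,G)$.
\item For $h\in(0,\infty)^D$,
\[
\int_{\R^D}\max_{f\in G}\exp\Big(-\sum_{x\in D}\frac{|y_x-f_x|}{h_x}\Big)\,dy\le\sum_{S\subset D}|G_S|\,(2h)^{D\setminus S}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
a) For $R\subset S$ we have $|G_S|\le|G_R||G_{S\setminus R}|$. Hence
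\[
Z(2\nu,G)=\sum_S\sum_{R\subset S}\nu^S|G_S|\le Z(\nu,G)^2.
\]
Thus $\Ex2^{\#S}\le Z(\nu,G)$, and Jensen's inequality applies.

b) If $K:=G\cap(f+B)$ is nonempty, then $\frac12(K-K)\subset G\cap B$. The Brunn--Minkowski inequality gives $|K_S|\le|(G\cap B)_S|$. So $|G_S|\le k|(G\cap B)_S|$ for every $S$.

c) A projection of $\hat G$ with a repeated point has volume zero. Therefore
\[
\Ex Z(\hat\nu,\hat G)=\sum_{k\ge0}\binom Mk\frac{k!}{M^k}\sum_{\#S=k}\nu^S|G_S|\le Z(\nu,G).
\]

d) Adding a segment of length $2l$ in a coordinate direction increases the volume of a convex set by $2l$ times the volume of its projection along that direction. By induction,
\[
\Big|G+\prod_x[-l_x,l_x]\Big|=\sum_S|G_S|(2l)^{D\setminus S}.
\]
Take $l_x:=h_x\xi_x$, where the $\xi_x$ are independent standard exponential variables. The integrand in d) is at most $\Prob(y\in G+\prod_x[-l_x,l_x])$, and Fubini's theorem gives the claim.
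\end{proof}

The next lemma is the main step from $L_1$ to point values. Functions that are small in $L_1$ hardly disturb each other at independently chosen points. One can therefore add $r$ of them and still approximately interpolate all $r$ sets of data. Here and below, random weight vectors take finitely many values.

\begin{lemma}[Superposition]\label{lem:super}
Let $G\subset F$ be bodies, where $F$ satisfies \eqref{eq:T}. Let $\nu$ be a random vector with $0\le\nu\le\bar\nu$ for a fixed $\bar\nu$. Then for every $r\in\N$
\[
\Ex\psi(\nu,G)\le\frac2r\,\psi\big(4Tr^{1+1/p}\bar\nu,F\big)+\frac3r+24r\max_{g\in G}\|g\|_{\Ex\nu}.
\]
\end{lemma}
\begin{proof}
Given $\nu$, draw $S$ as in Proposition \ref{prop:basic}a), and then $y$ uniformly from $G_S$. Let $g$ be the element of $G$ of least Euclidean norm with $g|_S=y$. It is an odd function of $y$, so its law given $\nu$ is symmetric. Let $(\nu_j,S_j,g_j)$, $1\le j\le r$, be independent copies of $(\nu,S,g)$. For $\eta>0$ put $H:=4Tr^{1/p}F$ and
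\[
h_x:=6r\,\Ex|g_x|+\eta,\qquad f:=\sum_{j=1}^rg_j,\qquad Y:=\sum_{j=1}^r\sum_{x\in S_j}\frac{|f_x-g_{j,x}|}{h_x}.
\]
The vector $f-g_j$ is independent of $S_j$, and $\Ex|f_x-g_{j,x}|\le h_x/6$. By Proposition \ref{prop:basic}a),
\begin{equation}\label{eq:EY}
\Ex Y\le\frac r6\,\Ex\,\#S\le\frac r4\,\Ex\psi(\nu,G).
\end{equation}
Write $\Ex'$ for the expectation given $\nu_1,\dots,\nu_r$. By symmetry and \eqref{eq:T}, the event $f\in H$ has conditional probability at least $3/4$. The event $Y\le2\Ex'Y$ has conditional probability at least $1/2$. Hence
\begin{equation}\label{eq:lower}
\Ex'\big[1_{f\in H}\,e^{-Y}\big]\ge\tfrac14e^{-2\Ex'Y}.
\end{equation}

For an upper bound, set $\tilde D:=D\times\{1,\dots,r\}$, $\tilde\nu:=(\nu_1,\dots,\nu_r)$, $\tilde h:=(h,\dots,h)$ and $\tilde H:=\{(u,\dots,u):u\in H\}$. Identify $(S_1,\dots,S_r)$ with a subset $I\subset\tilde D$. Given $\tilde\nu$, the pair consisting of $I$ and $(g_{j,x})_{(x,j)\in I}$ has density at most $\tilde\nu^I/\prod_jZ(\nu_j,G)$ with respect to counting and Lebesgue measure. Applying Proposition \ref{prop:basic}d) to $\tilde H_I$, we get
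\begin{align*}
\prod_{j=1}^rZ(\nu_j,G)\ \Ex'\big[1_{f\in H}\,e^{-Y}\big]
&\le\sum_{I\subset\tilde D}\tilde\nu^I\sum_{R\subset I}|\tilde H_R|(2\tilde h)^{I\setminus R}\\
&\le Z(\tilde\nu,\tilde H)\exp\Big(2\sum_{j=1}^r\|h\|_{\nu_j}\Big).
\end{align*}
Sets $R$ that contain two copies of the same point contribute nothing, so $Z(\tilde\nu,\tilde H)=Z(\sum_j\nu_j,H)\le Z(r\bar\nu,H)$. Insert \eqref{eq:lower}, take logarithms and expectations, and use \eqref{eq:EY}. This gives
\[
\frac r2\,\Ex\psi(\nu,G)\le\psi(r\bar\nu,H)+\log4+2r\|h\|_{\Ex\nu}.
\]
Finally, $\|h\|_{\Ex\nu}\le6r\max_{g\in G}\|g\|_{\Ex\nu}+\eta|\bar\nu|$, and we let $\eta\to0$.
\end{proof}

We can now bound $\psi$ by the entropy numbers. Part b) below shows that $\psi$ also becomes small on a small random part of the measure. This is what avoids a logarithmic factor in Section \ref{sec:universal}.

\begin{prop}[Volumes and entropy]\label{prop:volume}
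Let $F\subset\R^D$ be a body satisfying \eqref{eq:T}, and let $\mu\in(0,\infty)^D$. Suppose that the entropy numbers of $F$ in $\|\cdot\|_\mu$ satisfy $\eps_k\le k^{-t}$ for $k\ge n$. Put $\beta:=1/(1+t)$ and $F_0:=\{f\in F:\|f\|_\mu\le n^{-t}\}$. Then the following hold for all $z\ge n^{1+t}$.
\begin{enumerate}[a)]
\item $\psi(z\mu,F)\le Cz^\beta$.
\item If $a\in[0,1]^D$ is random and $\Ex a_x\le\theta$ for all $x$, where $0<\theta\le1$, then $\Ex\psi(za\mu,F_0)\le C\theta^cz^\beta$.
\item $\sum_x\mu_x\max_{f\in F_0}|f_x|\le Cn^{1-t}$.
\end{enumerate}
\end{prop}
\begin{proof}
For $\delta\le n^{-t}$, the choice $k=\lfloor\delta^{-1/t}\rfloor+1$ shows that at most $\exp(\delta^{-1/t})$ balls of radius $\delta$ cover $F$. For $F_0$ this is true for every $\delta>0$, since one ball suffices when $\delta>n^{-t}$.

Take $\delta:=(r\theta z)^{-t\beta}$, so that $\delta^{-1/t}=r\theta z\delta=(r\theta z)^\beta$. Apply Proposition \ref{prop:basic}b), and then Lemma \ref{lem:super} to $G\cap\{\|f\|_\mu\le\delta\}$ with $\bar\nu=z\mu$. We obtain
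\begin{equation}\label{eq:recursion}
\Ex\psi(za\mu,G)\le25(r\theta z)^\beta+\frac3r+\frac2r\,\psi\big(4Tr^{1+1/p}z\mu,F\big).
\end{equation}
This holds for $G=F_0$. It also holds for $G=F$ when $a=1$ and $\theta=1$, because then $\delta\le n^{-t}$.

a) The number $\Gamma:=\sup_{z\ge n^{1+t}}z^{-\beta}\psi(z\mu,F)$ is finite, since $Z$ is a polynomial. The condition $t>1/p$ says exactly that $\gamma:=1-\beta(1+1/p)$ is positive. By \eqref{eq:recursion},
\[
\Gamma\le25r^\beta+3+2(4T)^\beta r^{-\gamma}\,\Gamma.
\]
Choosing $r$ with $2(4T)^\beta r^{-\gamma}\le1/2$ gives $\Gamma\le C$.

b) By a) and \eqref{eq:recursion}, $\Ex\psi(za\mu,F_0)\le Cz^\beta((r\theta)^\beta+r^{-\gamma})$. Choose $r:=\lceil\theta^{-1/2}\rceil$.

c) Apply Lemma \ref{lem:super} with $G=F_0$, $r=n$ and $\nu=\bar\nu=n^{t-1}\mu$. By a),
\[
\psi(n^{t-1}\mu,F_0)\le\frac2n\,\psi(4Tn^{1+t}\mu,F)+27\le C.
\]
The claim follows from \eqref{eq:envelope}.
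\end{proof}

\section{The compression algorithm and convergence for adapted points}\label{sec:algorithm}

Let $L(f)=\int_\Omega f\sigma\,d\mu$, where $\mu\neq0$ is a finite Borel measure and $\sigma:\Omega\to\{\pm1\}$ is measurable. As in \cite{SKH}, we start from a large Monte Carlo rule and compress it. The integrand has to be evaluated only at the points that are kept.

\begin{definition}[Compression algorithm]\label{def:algorithm}
Let $n,M\in\N$ and $A>0$. Draw $x_1,\dots,x_M$ from $\mu/\mu(\Omega)$ and standard exponential variables $\xi_1,\dots,\xi_M$, all independently. Put
\[
\tilde L:=\frac{\mu(\Omega)}M\sum_{i=1}^M\sigma(x_i)\delta_{x_i},\qquad Q_w:=\sum_{i=1}^M\sigma(x_i)w_i\delta_{x_i}.
\]
Return $Q_w$, where $w\in[0,\infty)^M$ minimizes
\begin{equation}\label{eq:program}
\|\tilde L-Q_w\|_{E'}+\frac A{\mu(\Omega)}\sum_{i=1}^M\Big(1+\frac Mn\,\xi_i\Big)w_i.
\end{equation}
Ties are broken in any measurable way.
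\end{definition}

The program is convex. In an RKHS it is a second-order cone program whose data are the kernel matrix and the penalties. Its analysis rests on the fact that one random set controls both the sparsity and the error.

\begin{prop}[Random penalties]\label{prop:penalty}
Let $F\subset\R^D$ be a body, $\nu\in(0,\infty)^D$, $\sigma\in\{\pm1\}^D$ and $u>0$. For independent standard exponential variables $\xi_x$, put $y_x:=u+\xi_x/\nu_x$ and
\[
\Phi(w):=\max_{f\in F}\sum_x\sigma_x(\nu_x-w_x)f_x+\sum_xy_xw_x,\qquad w\in[0,\infty)^D.
\]
There is a random set $\mathcal A\subset D$ that contains the support of every minimizer of $\Phi$ and satisfies
\[
\Ex2^{\#\mathcal A}\le Z(\nu,F),\qquad\Ex\min\Phi\le u|\nu|+\Ex\,\#\mathcal A.
\]
In particular, if $m\ge\max\{1,\psi(\nu,F)\}$, there is $w\ge0$ with
\begin{equation}\label{eq:sparse}
\#\supp w\le4m,\qquad|w|\le4|\nu|,\qquad\max_{f\in F}\sum_x\sigma_x(\nu_x-w_x)f_x\le4m.
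\end{equation}
\end{prop}
\begin{proof}
Reflections of coordinates do not change $Z$, so we may assume $\sigma=1$. Then $\Phi$ is the Lagrange dual function of the problem
\[
\text{maximize }\langle\nu,f\rangle\quad\text{subject to }f\in F,\ f\le y.
\]
Let $g$ be its solution of least Euclidean norm, and put $\mathcal A:=\{x:g_x=y_x\}$. Since $f=0$ is strictly feasible, $\min\Phi=\langle\nu,g\rangle$. Moreover $\Phi(w)\ge\langle\nu,g\rangle+\langle w,y-g\rangle$, so every minimizer is supported in $\mathcal A$.

If $S\subset\mathcal A$, then $y|_S\in F_S$. The density of $y|_S$ is at most $\nu^S$, and thus
\[
\Ex2^{\#\mathcal A}=\sum_S\Prob(S\subset\mathcal A)\le Z(\nu,F).
\]

Fix $x$, and let $g'$ be the solution of least norm when the constraint $f_x\le y_x$ is removed. It does not depend on $\xi_x$. If $g'_x\le y_x$, then $g=g'$. If $g'_x>y_x$, then $g_x=y_x$. Otherwise a small step from $g$ towards $g'$ would be feasible, and it would either increase the objective or preserve it and decrease the norm. So $g_x=\min\{y_x,g'_x\}$. With $b:=\nu_x(g'_x-u)_+$, and conditionally on all variables except $\xi_x$, we get
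\[
\Ex\,\nu_x(g_x-u)\le\Ex\min\{\xi_x,b\}=1-e^{-b}=\Prob(x\in\mathcal A).
\]
Summing over $x$ bounds $\Ex\min\Phi$.

For the last claim take $u:=m/|\nu|$. By Jensen's inequality, $\Ex[\min\Phi+\#\mathcal A]\le m+2m/\log2<4m$. Both terms of $\Phi$ are nonnegative and the second is at least $u|w|$. So any outcome with $\min\Phi+\#\mathcal A\le4m$ gives \eqref{eq:sparse}.
\end{proof}

The step of removing one constraint is a form of the sampling lemma for optimization problems \cite{GW}, and a similar identity is used for Poisson boundary models in \cite{RS}. Randomized convex programs have been used to find partial colorings in discrepancy theory \cite{ES}.

\begin{theorem}[Convergence of the compression algorithm]\label{th:algorithm}
Assume \eqref{eq:type} and $t>1/p$, and let $E$ have the entropy bound $(n,A)$ in $L_1(\mu)$. Then for every $M$ the rule of Definition \ref{def:algorithm} satisfies
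\[
\Ex2^{\#\supp w}\le e^{Cn},\qquad\Ex\|\tilde L-Q_w\|_{E'}\le CA,\qquad\Ex\sum_{i=1}^Mw_i\le C\mu(\Omega).
\]
\end{theorem}
\begin{proof}
After multiplying $\mu$ by a constant we may assume $A=n^{-t}$. Put $z:=n^{1+t}=n/A$ and $\hat\nu_i:=z\mu(\Omega)/M$. Let $\hat F\subset\R^M$ be the closure of $\{(f(x_i))_i:f\in B_E\}$.

For a partition as in Proposition \ref{prop:discrete}, define $\hat F^\eta$ in the same way, replacing $f(x_i)$ by the average of $f$ over the cell of $x_i$. Propositions \ref{prop:basic}c) and \ref{prop:volume}a) give $\Ex Z(\hat\nu,\hat F^\eta)\le e^{Cn}$. Along a sequence $\eta\to0$, almost surely $\hat F^\eta\to\hat F$ in the Hausdorff metric. Volume is continuous on compact convex sets, so Fatou's lemma gives $\Ex Z(\hat\nu,\hat F)\le e^{Cn}$.

Given the points, apply Proposition \ref{prop:penalty} to $\hat F$ and $\hat\nu$ with $u:=A/\mu(\Omega)$. The objective \eqref{eq:program} equals $\Phi(zw)/z$, and $u|\hat\nu|=n$. Hence $\Ex2^{\#\supp w}\le\Ex2^{\#\mathcal A}\le e^{Cn}$, and the expected minimum of \eqref{eq:program} is at most $(n+Cn)/z\le CA$. This implies the other two bounds.
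\end{proof}

\begin{cor}[Convergence rates for adapted points]\label{cor:adapted}
Assume \eqref{eq:type} and $t>1/p$, and let $E$ have the entropy bound $(n,A)$ in $L_q(\lambda)$, where $1\le q\le\infty$. For every $L$ satisfying \eqref{eq:Lq} there is a rule $Q=\sum_iw_i\delta_{x_i}$ with at most $Cn$ points such that
\[
\|L-Q\|_{E'}\le Cc_LA,\qquad\sum_i|w_i|\le Cc_L\|1\|_{L_q(\lambda)}.
\]
The weights can be taken nonnegative if $L$ is the restriction of a positive functional on $L_q(\lambda)$ of norm at most $c_L$.
\end{cor}
\begin{proof}
We may assume $L\ne0$. By the Hahn--Banach and Riesz theorems, $L(f)=\int f\sigma\,d\mu$ with $\|h\|_{L_1(\mu)}\le c_L\|h\|_{L_q(\lambda)}$ for all $h\in L_q(\lambda)$. In the positive case we take $\sigma=1$. So $E$ has the entropy bound $(n,c_LA)$ in $L_1(\mu)$, and $\mu(\Omega)\le c_L\|1\|_{L_q(\lambda)}$.

Since $B_E$ is totally bounded in $C(\Omega)$, the law of large numbers gives $\Ex\|L-\tilde L\|_{E'}\le c_LA$ for large $M$. By Theorem \ref{th:algorithm} and Markov's inequality, the three required bounds hold simultaneously with positive probability.
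\end{proof}

\section{Sampling inequalities and convergence for universal points}\label{sec:universal}

The points of Section \ref{sec:algorithm} depend on the sign $\sigma$. We now show that a single set of points works for all signs.

\begin{theorem}[Sampling inequality]\label{th:sampling}
Assume \eqref{eq:type} and $t>1/p$. Let $\mu$ be a finite Borel measure, and let $E$ have the entropy bound $(n,A)$ in $L_1(\mu)$. Then there are $N\le Cn$ points $x_i\in\Omega$ and weights $w_i\ge0$ with $\sum_iw_i\le768\,\mu(\Omega)$ such that
\[
\|f\|_{L_1(\mu)}\le A\|f\|_E+\sum_{i=1}^Nw_i|f(x_i)|\quad\text{for all }f\in E.
\]
\end{theorem}

We first prove such an inequality for half of the measure. A family $\Sigma\subset\{\pm1\}^M$ \emph{shatters} a set $I\subset\{1,\dots,M\}$ if its restriction to $I$ is all of $\{\pm1\}^I$. Pajor's form of the Sauer--Shelah lemma \cite{Pajor} says that $\Sigma$ shatters at least $\#\Sigma$ sets. The use of shattering to pass from signed sums to $\ell_1$ norms goes back to the work of Elton \cite{Elton} and Pajor on $\ell_1^n$ subspaces.

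\begin{lemma}[Sampling half of the measure]\label{lem:half}
There is an absolute constant $K\in\N$ with the following property. Let $F\subset\R^D$ be a body, $\nu\in[0,\infty)^D$, and $m\in\N$ with $m\ge\psi(\nu,F)$. Then there is a random pair $(a,w)\in[0,1]^D\times[0,\infty)^D$ with finitely many values such that $\Ex a_x\le1/2$ for all $x$, and every value satisfies
\begin{equation}\label{eq:half}
\#\supp w\le Km,\qquad|w|\le72|\nu|,\qquad\|f\|_{(1-a)\nu}\le\|f\|_w+32m\quad(f\in F).
\end{equation}
\end{lemma}
\begin{proof}
We set $a_x=w_x=0$ where $\nu_x=0$, and so may assume $\nu>0$. It suffices to find, for every probability vector $\rho'$ on $D$, one pair satisfying \eqref{eq:half} with $\langle\rho',a\rangle\le1/4$. Indeed, by the separation theorem the convex hull of the admissible vectors $a$ then meets $\{a:a_x<1/2\text{ for all }x\}$.

Put $\rho:=\frac12(\rho'+\nu/|\nu|)$ and $M:=Km$. Draw $x_1,\dots,x_M$ from $\rho$ and define $\hat\nu$ and $\hat F$ as in Proposition \ref{prop:basic}c). Then $|\hat\nu|\le2|\nu|$. With probability at least $1/2$ we have $\psi(\hat\nu,\hat F)\le m+\log2\le2m$.

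\emph{Step 1: one rule serves many signs.} Fix a sample with $\psi(\hat\nu,\hat F)\le2m$. By \eqref{eq:sparse}, for every $\sigma\in\{\pm1\}^M$ there is $v\in[0,\infty)^M$ with $\#\supp v\le8m$, $|v|\le8|\nu|$ and
\begin{equation}\label{eq:signs}
\sum_{i=1}^M\sigma_i\hat\nu_if_{x_i}\le\sum_{i=1}^Mv_i|f_{x_i}|+8m\quad(f\in F).
\end{equation}
Round the entries of $v$ up to multiples of $|\nu|/m$. This preserves \eqref{eq:signs} and the support, and now $|v|\le16|\nu|$. There are at most $R:=\binom{M+16m}{16m}$ such vectors. So one $v$ satisfies \eqref{eq:signs} for a family $\Sigma$ of at least $2^M/R$ sign vectors.

The family $\Sigma$ shatters at least $2^M/R$ sets. Subsets of shattered sets are shattered, so at least $2^{M-8m}/R$ shattered sets $I$ are disjoint from $\supp v$. For such an $I$ and $f\in F$, choose $\sigma\in\Sigma$ with $\sigma_if_{x_i}=|f_{x_i}|$ for $i\in I$. Then \eqref{eq:signs} gives
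\[
\sum_{i\in I}\hat\nu_i|f_{x_i}|\le\sum_{i\notin I}(\hat\nu_i+v_i)|f_{x_i}|+8m.
\]

\emph{Step 2: fixing the points outside $I$.} Let $I$ now be a uniformly random subset of $\{1,\dots,M\}$, independent of the sample. Let $\mathcal E$ be the event that there is $w'\in[0,\infty)^D$, supported on $\{x_i:i\notin I\}$, with $|w'|\le18|\nu|$ and
\begin{equation}\label{eq:event}
\sum_{i\in I}\hat\nu_i|f_{x_i}|\le\|f\|_{w'}+8m\quad(f\in F).
\end{equation}
By Step 1, $\Prob(\mathcal E)\ge2^{-8m-1}/R$. Since $R\le(e(1+K/16))^{16m}$, we can fix $K$ so that $\Prob(\mathcal E)\ge2e^{-M/128}$ for all $m$. Hoeffding's inequality gives $\Prob(\#I<M/4)\le e^{-M/8}$. We can therefore fix a set $I$ with $k:=\#I\ge M/4$, and the points $(x_i)_{i\notin I}$, so that the conditional probability of $\mathcal E$ is at least $e^{-M/128}\ge e^{-k/32}$.

\emph{Step 3: averaging over the points in $I$.} The law of $(x_i)_{i\in I}$, conditioned further on $\mathcal E$, has relative entropy at most $k/32$ with respect to $\rho^{\otimes k}$. Let $\bar\rho$ be the average of its $k$ marginals. Relative entropy is convex, and it is superadditive with respect to a product measure. So $\bar\rho$ has relative entropy at most $1/32$ with respect to $\rho$. Put $a:=(1-\bar\rho/\rho)_+$. Pinsker's inequality gives $\langle\rho,a\rangle\le1/8$, and hence $\langle\rho',a\rangle\le1/4$.

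Averaging \eqref{eq:event} under the conditioned law yields
\[
\frac kM\sum_{x\in D}\frac{\bar\rho_x}{\rho_x}\,\nu_x|f_x|\le\|f\|_{\bar w}+8m\quad(f\in F),
\]
where $\bar w$ is the average of the vectors $w'$. It is supported on the fixed points $\{x_i:i\notin I\}$. Since $1-a\le\bar\rho/\rho$ and $k\ge M/4$, the pair $(a,4\bar w)$ satisfies \eqref{eq:half}.
\end{proof}

We apply the lemma repeatedly to what is left of the measure. By Proposition \ref{prop:volume}b), the volume term in the cost of these rounds decreases geometrically in expectation.

\begin{proof}[Proof of Theorem \ref{th:sampling}]
We may assume $\mu\ne0$ and $A=n^{-t}$. Take a discretization as in Proposition \ref{prop:discrete}, with $769\,\eta\,\mu(\Omega)\le3A/4$. Let $F_0$ and $\beta$ be as in Proposition \ref{prop:volume}. Let $z\ge n^{1+t}$, to be chosen below, and put $J:=\lceil z^\beta\rceil$.

Set $\nu_0:=z\mu$. Given $\nu_j$, put $m_j:=\lfloor\psi(\nu_j,F_0)\rfloor+1$. Draw a pair $(a_j,w_j)$ from Lemma \ref{lem:half} for $F_0,\nu_j,m_j$, and set $\nu_{j+1}:=a_j\nu_j$. Then $\nu_j\le z\mu$ and $\Ex\nu_j\le2^{-j}z\mu$. By Proposition \ref{prop:volume}b), $\Ex\psi(\nu_j,F_0)\le C2^{-cj}z^\beta$. It follows that
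\[
\Ex\sum_{j<J}m_j\le Cz^\beta,\qquad\Ex\sum_{j<J}|\nu_j|\le2z|\mu|,\qquad\Ex\psi(\nu_J,F_0)\le C.
\]
By Markov's inequality, there is an outcome for which each of these three variables is at most four times its bound. Fix it, and put $w:=z^{-1}\sum_{j<J}w_j$. Then $\#\supp w\le Cz^\beta$ and $|w|\le576|\mu|$. By \eqref{eq:envelope}, $\|f\|_{\nu_J}\le C$ on $F_0$. Summing \eqref{eq:half} over $j<J$ and dividing by $z$ gives
\[
\|f\|_\mu\le\|f\|_w+C_1z^{-t\beta}\quad(f\in F_0),
\]
where $C_1$ depends only on $t,p,T$.

Choose $z:=(\Lambda n)^{1+t}$ with $\Lambda:=\max\{1,(4C_1)^{1/t}\}$. Then $\#\supp w\le Cn$, and the last term is at most $A/4$. If $f\in F\setminus F_0$, we apply the inequality to $Af/\|f\|_\mu\in F_0$ and get $\frac34\|f\|_\mu\le\|f\|_w$. Hence
\[
\|f\|_\mu\le\tfrac43\|f\|_w+A/4\quad\text{for all }f\in F.
\]

Finally, choose a point in each cell $\Omega_x$ with $w_x>0$ and give it the weight $\frac43w_x$. These weights sum to at most $768\,\mu(\Omega)$. For $f\in B_E$, replacing cell averages by values of $f$ on both sides costs at most $769\,\eta\,\mu(\Omega)\le3A/4$. This proves the inequality on $B_E$, and by homogeneity on $E$.
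\end{proof}

\begin{cor}[Nodal values, linear measurements and entropy]\label{cor:equivalence}
Assume \eqref{eq:type} and $t>1/p$. For every finite Borel measure $\mu$, the quantities $g_n$, $c_n$, $\eps_n$ of $E$ in $L_1(\mu)$ satisfy
\[
g_n=O(n^{-t})\iff c_n=O(n^{-t})\iff\eps_n=O(n^{-t}).
\]
\end{cor}
\begin{proof}
The first condition implies the second since $c_n\le g_n$. The second implies the third by \eqref{eq:carl}. The third implies the first by Theorem \ref{th:sampling}.
\end{proof}

\begin{rem}[Stability]
Let $x_i,w_i$ be as in Theorem \ref{th:sampling}, and let $|L(f)|\le\|f\|_{L_1(\mu)}$ on $E$. Apply the Hahn--Banach theorem to the sum of the two seminorms on the right-hand side of the sampling inequality. It gives weights $v_i$ with $|v_i|\le w_i$ and $\|L-\sum_iv_i\delta_{x_i}\|_{E'}\le A$. So the same points carry a stable rule for each of these functionals.
\end{rem}

To pass to $L_q$ we use the power function
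\[
P_X(x):=\sup\{|f(x)|:f\in B_E,\ f|_X=0\},
\]
which is continuous since $B_E$ is equicontinuous.

\begin{theorem}[Convergence rates for universal points]\label{th:Lq}
Assume \eqref{eq:type} and $t>1/p$, and let $E$ have the entropy bound $(n,A)$ in $L_q(\lambda)$, where $1\le q<\infty$. Then
\[
g_N(E,L_q(\lambda))\le Cn^{1-1/q}A\quad\text{for some }N\le Cqn.
\]
In particular, each of the conditions $\eps_n=O(n^{-t})$ and $c_n=O(n^{-t})$ in $L_q(\lambda)$ implies $g_n=O(n^{-t+1-1/q})$.
\end{theorem}
\begin{proof}
The case $q=1$ follows from Theorem \ref{th:sampling}, so let $q>1$ and $1/q+1/q'=1$. Let $\omega\ge0$ with $\|\omega\|_{L_{q'}(\lambda)}=1$. By H\"older's inequality, $E$ has the entropy bound $(n,A)$ in $L_1(\omega\lambda)$. Theorem \ref{th:sampling} gives a set $X$ with $\#X\le C_2n$ such that every $f\in B_E$ vanishing on $X$ has $\|f\|_{L_1(\omega\lambda)}\le A$. After rescaling the measure so that $A=n^{-t}$, the cell averages of these functions lie in $F_0$. Proposition \ref{prop:volume}c), with $\eta\to0$, therefore gives
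\[
\int_\Omega P_X\,\omega\,d\lambda\le C_3nA.
\]
Here $C_2$ and $C_3$ depend only on $t,p,T$.

It follows that the convex hull of $\{P_X:\#X\le C_2n\}$ meets the open ball of radius $2C_3nA$ in $L_q(\lambda)$. Otherwise some $\omega$ of norm one would satisfy $\int P_X\,\omega\,d\lambda\ge2C_3nA$ for all these $X$, and so would $|\omega|$. Thus there is a random set $X$ with $\#X\le C_2n$ and $\|\Ex P_X\|_{L_q(\lambda)}\le2C_3nA$.

Let $Y$ be the union of $k:=\lceil q\rceil$ independent copies $X_1,\dots,X_k$ of $X$. Then $P_Y^q\le\prod_jP_{X_j}^{q/k}$, and Jensen's inequality gives $\Ex P_Y^q\le(\Ex P_X)^q$ pointwise. So we can fix $Y$ with $\|P_Y\|_{L_q(\lambda)}\le2C_3nA$.

The space $E$ has the entropy bound $(n,(2C_3nA)^{q-1}A)$ in $L_1(P_Y^{q-1}\lambda)$. Let $X'$ be the set given by Theorem \ref{th:sampling} for this measure. If $f\in B_E$ vanishes on $Y\cup X'$, then
\[
\|f\|_{L_q(\lambda)}^q\le\int_\Omega|f|\,P_Y^{q-1}\,d\lambda\le(2C_3n)^{q-1}A^q.
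\]
This proves the first claim. The second follows from it and \eqref{eq:carl}.
\end{proof}

The corresponding bound for $q=\infty$, with a factor of order $n$, is due to M.~Ullrich \cite{Ull25}. For $q=2$ and $t>1$, the statement on Gelfand widths also follows from \cite{DKU}, since linear widths exceed Gelfand widths by at most a factor of order $\sqrt n$.

\section{Examples and sharpness}\label{sec:examples}

In the first two examples, the Kolmogorov widths in $L_2$ are larger than our bound by a power of $n$.

\begin{example}[Mixed smoothness]
Let $E$ be the Sobolev space $\mathbf W_p^s(\mathbb T^d)$ of dominating mixed smoothness, with $1<p<2$ and $s>1/p$. It has type $p$, and its entropy numbers in $L_1$ are $O(n^{-s}(\log n)^{(d-1)s})$ \cite[Chapter 6]{DTU}. Theorem \ref{th:sampling} with $1/p<t<s$ gives
\[
g_n(\mathbf W_p^s,L_1)=O\big(n^{-s}(\log n)^{(d-1)s}\big).
\]
This covers the whole range of $s$ in which point values are defined. The standard bound for sparse grids, which use linear recovery, has an additional factor $(\log n)^{(d-1)/2}$ \cite[Chapter 5]{DTU}.
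\end{example}

\begin{example}[Weighted Wiener spaces]\label{ex:wiener}
Let $\mu$ be a probability measure and $s>1/2$. Let $(\varphi_k)$ be a sequence of continuous functions, orthonormal in $L_2(\mu)$, with $k^{-s}\|\varphi_k\|_\infty\to0$. Let $E$ consist of the functions $\sum_kb_k\varphi_k$ with finite norm $\sum_kk^s|b_k|$. Its Kolmogorov widths in $L_2(\mu)$ have order $n^{-s}$, while its entropy numbers have order $n^{-s-1/2}$ \cite{CarlDiag}. Hence $g_n(E,L_1(\mu))=O(n^{-s-1/2})$. The bounds of \cite{JUV} hold in the stronger $L_2$ norm, but they contain logarithms and need a uniformly bounded system.
\end{example}

\begin{example}[The factor $n^{1-1/q}$ is necessary]
Let $E$ be the Besov space $B^t_{1,1}([0,1])$ with $t>1$. Its entropy numbers in $L_q$ have order $n^{-t}$ for all $q$ \cite{ET}, and so do its Gelfand widths for $q\le2$ \cite{Vyb}. Any $n$ points leave a gap of length at least $1/(n+1)$. A smooth bump in this gap shows that $g_n(E,L_q)$ is at least of order $n^{-t+1-1/q}$ (compare \cite{NW}). So the exponent in Theorem \ref{th:Lq} is sharp for entropy numbers for all $q<\infty$, and for Gelfand widths for $q\le2$.
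\end{example}

The condition $t>1/p$ is also needed. For $L_2$ approximation in Hilbert spaces, a threshold of this kind was found in \cite{HNV}.

\begin{prop}[The threshold $1/p$]
There are absolute constants $T_0,C_0$ with the following property. For all $p\in[1,2]$ and $N\in\N$ there are a finite probability space $(\Omega,\mu)$ and a space $E$ satisfying \eqref{eq:type} with $T=T_0$, such that $\eps_k(E,L_1(\mu))\le C_0k^{-1/p}$ for all $k$, but every $N$-point rule for $\int f\,d\mu$ has error at least $1/3$. In particular, Corollary \ref{cor:adapted} and Theorem \ref{th:sampling} fail for $t=1/p$.
\end{prop}
\begin{proof}
Let $J:=2N^2$, and let $\mu$ be uniform on $\Omega:=\prod_{j=1}^J\{1,\dots,2^j\}$. Let $E$ consist of the functions $f(x)=b+\sum_ju_j(x_j)$, where the norm is the infimum of $(b^2+\sum_j\|u_j\|_{\ell_p}^2)^{1/2}$ over all such representations. As a quotient of an $\ell_2$-sum of $\ell_p$ spaces, $E$ has type $p$ with an absolute constant.

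We have $\|u_j\|_{L_1(\mu)}\le2^{-j/p}\|u_j\|_{\ell_p}$. Truncating the sum shows that the Kolmogorov widths in $L_1(\mu)$ are $O(k^{-1/p})$ uniformly in $J$. Carl's inequality gives the same bound for the entropy numbers.

Given $N$ points, let $X_j$ be the set of their $j$-th coordinates, and put $f(x):=1-J^{-1}\sum_j1_{X_j}(x_j)$. This function vanishes at the points. It satisfies $\|f\|_E^2\le1+N^2/J=3/2$ and $\int f\,d\mu\ge1-N/J\ge1/2$. So the error is at least $1/\sqrt6>1/3$.
\end{proof}

Finally, under mild regularity, no stable adapted rules can beat the entropy rate on the whole class \eqref{eq:Lq} by more than a logarithm. A similar lower bound for discrepancy appears in \cite[Section 6]{Ull26}.

\begin{prop}[A converse for adapted points]
Let $\Omega\subset\R^d$, let $E$ embed continuously in a H\"older space, and let $1<q<\infty$ and $s,B>0$. Suppose that for every $n$, every $L$ satisfying \eqref{eq:Lq} with $c_L=1$ has an $n$-point rule with $\sum_i|w_i|\le B$ and error at most $Bn^{-s}$. Then $\eps_n(E,L_q(\lambda))=O((\log n/n)^s)$.
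\end{prop}
\begin{proof}
Let $\alpha$ be the H\"older exponent. Move the points to an $n^{-s/\alpha}$-net of $\Omega$, and round the weights to multiples of $n^{-s-1}$. This changes each rule by $O(n^{-s})$ in $E'$ and leaves $2^{O(n\log n)}$ possible rules. So the adjoint of the embedding $E\to L_q(\lambda)$ has entropy numbers $O((\log n/n)^s)$.

If one of the two spaces is $K$-convex, the entropy numbers of an operator and of its adjoint agree up to constant factors in the value and in the index \cite[Theorem 5]{AMST}. Since $L_q(\lambda)$ is $K$-convex, the claim follows.
\end{proof}

\section{Future work}

It would be useful to have an efficient construction of the points in Theorem \ref{th:sampling}. We also do not know whether they can be chosen so that the discrete sum is in turn bounded by $C(\|f\|_{L_1(\mu)}+A\|f\|_E)$. Finally, the factor $n^{1-1/q}$ in Theorem \ref{th:Lq} is sharp over all Banach spaces, but the Sobolev scale suggests that it can be reduced to $n^{(1/p-1/q)_+}$ in spaces of type $p$.

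\begin{thebibliography}{99}
\bibitem{AMST} S.~Artstein, V.~Milman, S.~Szarek, N.~Tomczak-Jaegermann. On convexified packing and entropy duality. \emph{Geom. Funct. Anal.} 14 (2004).
\bibitem{Carl} B.~Carl. Entropy numbers, $s$-numbers, and eigenvalue problems. \emph{J. Funct. Anal.} 41 (1981).
\bibitem{CarlDiag} B.~Carl. Entropy numbers of diagonal operators with an application to eigenvalue problems. \emph{J. Approx. Theory} 32 (1981).
\bibitem{DNTT} D.~Dadush, A.~Nikolov, K.~Talwar, N.~Tomczak-Jaegermann. Balancing vectors in any norm. \emph{Proc. FOCS} (2018).
\bibitem{DKU} M.~Dolbeault, D.~Krieg, M.~Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63 (2023).
\bibitem{DTU} D.~D\~ung, V.~Temlyakov, T.~Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{ET} D.~E. Edmunds, H.~Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
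\bibitem{ES} R.~Eldan, M.~Singh. Efficient algorithms for discrepancy minimization in convex sets. \emph{Random Structures Algorithms} 53 (2018).
\bibitem{Elton} J.~Elton. Sign-embeddings of $\ell_1^n$. \emph{Trans. Amer. Math. Soc.} 279 (1983).
\bibitem{GW} B.~G\"artner, E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25 (2001).
\bibitem{HNV} A.~Hinrichs, E.~Novak, J.~Vyb\'iral. Linear information versus function evaluations for $L_2$-approximation. \emph{J. Approx. Theory} 153 (2008).
\bibitem{JUV} T.~Jahn, T.~Ullrich, F.~Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization. \emph{J. Complexity} 79 (2023).
\bibitem{KS} T.~Karvonen, G.~Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488 (2026).
\bibitem{KU} D.~Krieg, M.~Ullrich. Function values are enough for $L_2$-approximation: Part II. \emph{J. Complexity} 66 (2021).
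\bibitem{LS} Y.~Li, J.~W. Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Math. Models Methods Appl. Sci.} 34 (2024).
\bibitem{NSU} S.~Neumayer, M.~Sch\"afer, T.~Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699 (2026).
\bibitem{Novak} E.~Novak. Quadrature and widths. \emph{J. Approx. Theory} 47 (1986).
\bibitem{NW} E.~Novak, H.~Wo\'zniakowski. On the power of function values for the approximation problem in various settings. \emph{Surv. Approx. Theory} 6 (2011).
\bibitem{Pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem{RR} V.~Reis, T.~Rothvoss. Approximate Carath\'eodory bounds via discrepancy theory. arXiv:2207.03614 (2022).
\bibitem{RR26} V.~Reis, T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. Preprint (2026).
\bibitem{RS} M.~Rei\ss, L.~Selk. Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23 (2017).
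\bibitem{SKH} G.~Santin, T.~Karvonen, B.~Haasdonk. Sampling based approximation of linear functionals in reproducing kernel Hilbert spaces. \emph{BIT} 62 (2022). arXiv:2004.00556.
\bibitem{Tal} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108 (1990).
\bibitem{Tem} V.~N. Temlyakov. Sampling discretization error of integral norms for function classes with small smoothness. arXiv:2203.07126 (2022).
\bibitem{Ull25} M.~Ullrich. Sampling and entropy numbers in the uniform norm. Preprint (2025).
\bibitem{Ull26} M.~Ullrich. Discrepancy and numerical integration for the worst measure. arXiv:2611.37951 (2026).
\bibitem{Vyb} J.~Vyb\'iral. Widths of embeddings in function spaces. \emph{J. Complexity} 24 (2008).
\bibitem{WR} H.~Wendland, C.~Rieger. Approximate interpolation with applications to selecting smoothing parameters. \emph{Numer. Math.} 101 (2005).
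\end{thebibliography}

\end{document}
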